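# A Short Proof of Rikun's Convex Envelope Formula for Multilinear Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** To a multilinear function on a product of $k$ polytopes and a vertex of that product, Rikun associated an explicit affine function. He proved that it is a piece of the convex envelope whenever it underestimates the given function at all vertices. This note derives the theorem from the definition of the envelope by averaging $k$ points. The proof needs no polyhedrality of the envelope, no Carathéodory theorem and no affinely independent vertices. It gives equality on a copy of the domain reduced in the ratio $1/k$, and this ratio cannot be increased in general. Separately, an average of two points shortens the proof of Rikun's polyhedrality criterion for continuous functions that are differentiable on the relative interior of each face of a polytope.

**Key words:** Convex envelope, multilinear function, Jensen's inequality, polyhedral function, global optimization.

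## Introduction

Linear relaxations of bilinear and 0–1 polynomial programs are built from affine underestimates of multilinear functions [1, 2, 5, 7]. The strongest underestimates are the affine pieces of the *convex envelope* $\operatorname{conv}_P f$, the largest convex function on $P$ that does not exceed $f$. For the monomial $\varphi(x)=x_1\cdots x_k$ on $U^k=[0,1]^k$, one such piece is

$$h(x)=\sum_{i=1}^k x_i-(k-1). \tag{1}$$

The main result of Rikun's paper [5, Theorem 2.1] extends (1) to arbitrary multilinear functions on products of polytopes, under an inequality that has to be checked only at the vertices.

The proof in [5] has three stages. First, the envelope is shown to be polyhedral and determined by the values at the vertices (Theorem 1.2 and Remark 1.3 there). Next, Carathéodory's theorem gives a test for an affine function to be a piece of such an envelope (Lemma 1.1 there). Finally, a full-dimensional family of vertices is found that passes the test.

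Later work offers other approaches to the first two stages. The reduction to vertices was obtained on the cube by Sherali [7], and was extended through edge-concavity [4, 8], convex extensions and inclusion certificates [9, 11], and a Markov chain construction [12]. Simplices of vertices are used systematically to identify pieces of envelopes in [10]. With these tools the stages become shorter, but one still describes the whole envelope in order to recognize one piece of it. We know of no published proof of the general formula that avoids this step.

The monomial shows how to avoid it. Given $x\in U^k$, consider the $k$ points

$$(x_1,1,\dots,1),\quad (1,x_2,1,\dots,1),\quad\dots,\quad(1,\dots,1,x_k),$$

and let $y$ be their mean. The values of $\varphi$ at these points are $x_1,\dots,x_k$, so convexity gives

$$\operatorname{conv}_{U^k}\varphi(y)\le \frac{x_1+\dots+x_k}{k}=h(y).$$

The opposite inequality holds because $h\le\varphi$. As $x$ runs over $U^k$, the point $y$ fills the cube $[1-1/k,1]^k$. Thus $h$ is a piece of the envelope.

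The ingredients here are not new. The points being averaged are those that span the polytope $S$ in Rikun's proof. It is classical that a multilinear function attains its minimum at a vertex, and it is standard to certify an underestimate by a convex combination of points of the graph (see, e.g., [9, 10]). Our observation is that Rikun's formula is itself the bound given by Jensen's inequality for this mean, so that the structure theory can be omitted.

The note treats two topics:

1. The convex envelope formula, with the full generality of [5]. Its proof is in Section 1 and uses no result from the literature.
2. The polyhedrality criterion [5, Theorem 1.1], for continuous functions on a polytope that are differentiable along some segment through each non-vertex point. This is a smaller simplification. It comes second because the formula no longer depends on any theory of polyhedrality.

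## 1. Convex Envelope Formula by Averaging

Throughout this section $P=P_1\times\dots\times P_k$, where each $P_i\subset\mathbb R^{n_i}$ is a nonempty compact convex polytope. Its vertex set is $\operatorname{vert}P=\operatorname{vert}P_1\times\dots\times\operatorname{vert}P_k$. The two definitions below follow [5].

**DEFINITION 1.1.** A function $L(x_1,\dots,x_k)$ is *multilinear* if it is affine in each vector $x_i$ when the others are held fixed. For $\xi,x\in P$ write

$$x^{(i)}=(\xi_1,\dots,\xi_{i-1},x_i,\xi_{i+1},\dots,\xi_k)\in P .$$

The *affine function associated with $L$ at $\xi$* is

$$L_\xi(x)=\sum_{i=1}^k L\big(x^{(i)}\big)-(k-1)L(\xi). \tag{2}$$

Each term of (2) is affine in $x$, and $L_\xi(\xi)=L(\xi)$.

**DEFINITION 1.2.** An affine function is an *element* of $\operatorname{conv}_P L$ if it agrees with $\operatorname{conv}_P L$ on a nonempty subset of $P$ that is open in the affine hull of $P$.

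For full-dimensional $P$, this is an ordinary open set, as in [5].

**THEOREM 1.1** (Rikun [5, Theorem 2.1], with an explicit region of equality). *Let $L$ be multilinear on $P$, let $\xi\in P$, and suppose that*

$$L_\xi(v)\le L(v)\qquad\forall v\in\operatorname{vert}P. \tag{3}$$

*Then $L_\xi\le\operatorname{conv}_P L$ on $P$, with equality on $Q=\xi+\frac1k(P-\xi)$. In particular, $L_\xi$ is an element of $\operatorname{conv}_P L$.*

*Proof.* The function $L-L_\xi$ is affine in each $x_i$. Starting from any point of $P$, we can therefore move $x_1,\dots,x_k$ in turn to vertices of $P_1,\dots,P_k$ without increasing it. By (3), $L_\xi\le L$ on all of $P$. Since $L_\xi$ is convex, $L_\xi\le\operatorname{conv}_P L$.

For $x\in P$, the point $y=\frac1k x+\frac{k-1}{k}\xi$ is the mean of $x^{(1)},\dots,x^{(k)}$. The envelope is convex and does not exceed $L$, so (2) gives

$$\operatorname{conv}_P L(y)\ \le\ \frac1k\sum_{i=1}^k L\big(x^{(i)}\big)\ =\ \frac1k L_\xi(x)+\frac{k-1}{k}L_\xi(\xi)\ =\ L_\xi(y). \tag{4}$$

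These points $y$ make up $Q$. As a homothetic copy of $P$ inside $P$, the set $Q$ has nonempty interior in the affine hull of $P$. □

**REMARK 1.1.** In [5] the point $\xi$ is a vertex, which the proof above does not require. The argument of [5] gives equality on the convex hull $S$ of all the points $x^{(i)}$, and this is also immediate here. By (2), $L_\xi(x^{(i)})=L(x^{(i)})$. Hence the zero set of the nonnegative convex function $\operatorname{conv}_P L-L_\xi$ contains every $x^{(i)}$. This set is convex, so it contains $S$.

**REMARK 1.2.** The ratio $1/k$ is the best possible. For $L=x_1\cdots x_k$ on $U^k$ and $\xi=(1,\dots,1)$, formula (2) gives (1), and (3) holds. If $1/k<t\le1$, the set $\xi+t(U^k-\xi)$ contains the point $(1-t,\dots,1-t)$. There $L_\xi=1-kt<0$, whereas the envelope is nonnegative.

**REMARK 1.3.** Condition (3) is also necessary. Put $g=\operatorname{conv}_P L$, and suppose that $g=L_\xi$ on a relatively open set containing $y$. For $x\in P$ and small $t>0$,

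$$(1-t)L_\xi(y)+tL_\xi(x)=g\big((1-t)y+tx\big)\le(1-t)L_\xi(y)+tL(x).$$

Thus $L_\xi(x)\le L(x)$.

## 2. Polyhedrality of Convex Envelope by Second Differences

Now let $P\subset\mathbb R^n$ be any nonempty compact convex polytope and let $f:P\to\mathbb R$ be continuous. Put $g=\operatorname{conv}_P f$, and let $E=\{(x,z)\mid x\in P,\ z\ge g(x)\}$ be its epigraph. The envelope is *polyhedral* if it is the maximum of finitely many affine functions on $P$.

**DEFINITION 2.1** ([5]). The *generating set* $X(f)$ consists of those $x\in P$ for which $(x,f(x))$ is an extreme point of $E$.

In this section only, we use three textbook facts about finite-dimensional sets [6, Theorems 17.2, 18.5 and 19.1]:

- (a) The convex hull of a compact set is compact.
- (b) A nonempty closed convex set containing no line is the sum of the convex hull of its extreme points and its recession cone.
- (c) The sum of a polytope and a finitely generated cone is a polyhedron.

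Let $K$ be the convex hull of the graph of $f$, and let $R=\{0\}\times[0,\infty)$. By (a), $K+R$ is closed. It is the epigraph of the convex underestimate $x\mapsto\min\{z\mid(x,z)\in K\}$, and it lies in the epigraph of every convex underestimate of $f$. Hence $E=K+R$. An extreme point of $E$ must be an extreme point of $K$, so it lies on the graph of $f$. Now (b) gives

$$E=\operatorname{conv}\{(x,f(x))\mid x\in X(f)\}+R. \tag{5}$$

Projecting (5) onto $\mathbb R^n$ yields $P=\operatorname{conv}X(f)$, so $\operatorname{vert}P\subset X(f)$.

**THEOREM 2.1** (cf. [5, Theorem 1.1]). *Let $f$ be continuous on $P$. Suppose that for each $x\in P\setminus\operatorname{vert}P$ there is $d\ne0$ such that $x\pm d\in P$ and $t\mapsto f(x+td)$ is differentiable at $t=0$. Then $g$ is polyhedral if and only if $X(f)=\operatorname{vert}P$.*

*Proof.* If $X(f)=\operatorname{vert}P$, then $E$ is a polyhedron by (5) and (c), so $g$ is polyhedral.

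Conversely, let $g$ be polyhedral, suppose that $x\in X(f)\setminus\operatorname{vert}P$, and take $d$ as in the hypothesis. Since $(x,f(x))$ is extreme in $E$, we have $g(x)=f(x)$. The function $t\mapsto g(x+td)$ is convex and piecewise affine. Let $c\ge0$ be the jump of its slope at $0$. For small $t>0$,

$$ct=g(x+td)+g(x-td)-2g(x)\le f(x+td)+f(x-td)-2f(x)=o(t). \tag{6}$$

Therefore $c=0$, and $(x,f(x))$ is the midpoint of the two distinct points $(x\pm td,\,g(x\pm td))$ of $E$. This contradicts $x\in X(f)$. □

**REMARK 2.1.** The hypothesis holds if $f$ is continuous on $P$ and differentiable on the relative interior of each face, since $d$ can be chosen parallel to the smallest face containing $x$. This is the form in which smoothness is used in [5]. The idea that a kink of $g$ cannot touch a smooth $f$ is Rikun's. Bounding second differences of an envelope is a familiar device in regularity theory [3]. Here it removes the separate treatment of interior and boundary points, as well as the comparison of envelopes over $P$ and over its faces.

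**REMARK 2.2.** Formula (5) also recovers the polyhedrality of multilinear envelopes, by the argument of [5, Remark 1.3]. Let $L$ and $P$ be as in Section 1. A non-vertex point $x$ has a component $x_i\notin\operatorname{vert}P_i$, so $x$ is the midpoint of a segment in $P$ along which $L$ is affine. Hence $x\notin X(L)$. Thus $X(L)=\operatorname{vert}P$, and $\operatorname{conv}_P L$ is polyhedral by (5) and (c). Under condition (3), Theorem 1.1 then says that $L_\xi$ defines a facet of its epigraph.
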